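# Adaptive Window Selection and the Price of Coherence in Risk Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expected Shortfall (ES) is valued in financial regulation for its subadditivity, and historical simulation on a fixed rolling window inherits this property. Adaptive window selection responds better to structural changes, but it assigns different windows to different portfolios. We determine to what extent a forecast can be both adaptive and coherent. If it uses only a portfolio's own history, it cannot: every convex forecast is matched in worst-case regret, up to a universal constant, by one fixed rolling window, simultaneously for all numbers of breaks. The joint history of $d$ risk factors changes the answer. We construct a single forecast distribution under which every portfolio with $S$ regimes over $T$ days has cumulative squared ES error $O((S+d)\log T)$, assuming only bounded second moments. This rate is optimal among all convex forecasts when $S$ and $d$ are at most a small power of $T$, whereas the unconstrained rate is $S\log T$. Under position limits, once $d$ exceeds $\sqrt{(1-\alpha)ST}$, where $\alpha$ is the ES level, a fixed rolling window is again minimax rate optimal.

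## 1 Introduction

A risk forecast for a trading book faces two demands. It should follow the market when the loss distribution changes, and it should respect diversification, so that merging two portfolios never increases their total reported risk. The second demand is the subadditivity axiom of Artzner et al. (1999). Expected Shortfall (ES) satisfies it (Acerbi and Tasche, 2002). Capital, however, is computed from a forecast of ES, so it matters whether the forecast satisfies the axiom too.

Historical simulation on a fixed rolling window does, because all portfolios are evaluated under one empirical distribution. Its weakness is that no single length suits both calm and turbulent periods. Li, Lyu and Wang (2026) address this weakness with bootstrap-based adaptive window selection (BAWS), building on the stability-based method (SAWS) of Huang and Wang (2025). When such a method is run on each portfolio, two desks and their sum are evaluated on three different samples, and nothing enforces subadditivity. A common adaptive window restores the axiom, but it makes a calm portfolio discard data whenever another portfolio has a break.

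The theory of adaptive windows goes back to Lepski (1990). Guarantees that are optimal up to logarithmic factors have been obtained for function classes by Mazzetto and Upfal (2023), for loss minimization by Huang and Wang (2025), and for coverage by Liang, Ren and Chen (2026). These works impose no axioms across portfolios. A separate literature studies such axioms. Cont, Deguest and Scandolo (2010) find a conflict between subadditivity and robustness, and Ziegel (2016) finds one between coherence and elicitability. Aichele et al. (2025) characterize coherent risk estimators as suprema of linear ones. The closest statistical results are the lower bounds for *linear* procedures of Donoho and Johnstone (1998), Cai and Low (2004), and Baby and Wang (2019). They do not cover ES forecasts, which are nonlinear and may depend on the rest of the market in an arbitrary way.

This paper establishes and quantifies a conflict between coherence and adaptivity. Let $N=(1-\alpha)T$ be the expected number of tail days among $T$ days. We obtain three results.

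First, among forecasts that are convex functions of a portfolio's own past losses, fixed rolling windows are optimal up to a universal constant (Theorem 4). With $S$ regimes the regret is at least of order $\sqrt{SN}$, compared with $S\log T$ without convexity. All the other coherence axioms are compatible with adaptation (Proposition 2).

Second, the conflict can be resolved with market-wide data. We propose coherent adaptive window selection (CAWS), which issues one joint distribution of $d$ risk factors each day. Every portfolio is forecast as accurately as if it had its own well-chosen sequence of windows, up to a constant factor, the description length of that sequence, and an additive term of order $d\log(eT/d)$ (Theorem 1).

Third, the additive term is unavoidable. We prove a trade-off inequality for all forecasts that are convex in the portfolio (Theorem 2). It yields the minimax regret in low and high dimension, and determines it within a logarithmic factor in between (Theorem 3).

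Several tools are borrowed. CAWS follows the defensive forecasting principle, in the form with several evaluators due to Chernov and Vovk (2009). It uses projection as in forecast reconciliation (van Erven and Cugliari, 2015), a prior over switching paths (Herbster and Warmuth, 1998), and Catoni's (2012) quadratic factor for heavy tails. Its weights can be read as e-backtests (Wang, Wang and Ziegel, 2025). The lower bound combines convexity with the idea behind the van Trees inequality (Gill and Levit, 1995), and its $d\log T$ form parallels online regression (Vovk, 2001).

Section 2 describes the problem and the method. Section 3 gives the guarantee for CAWS, and Section 4 gives the lower bounds and minimax rates. Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Methodology

### 2.1 Problem setup

Fix $\alpha\in(0,1)$ and a horizon $T$. Write $p=1-\alpha$ and $N=pT$, and assume $N\ge2$. The symbols $c$ and $C$ denote positive universal constants that may change from line to line. For a law $F$ with finite mean,

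$$
\mathrm{ES}(F)=\frac1p\int_\alpha^1F^{-1}(\beta)\,d\beta=\min_{a\in\mathbb R}\Big\{a+\frac1p\int(y-a)_+\,dF(y)\Big\};\tag{1}
$$

see Rockafellar and Uryasev (2002).

The admissible portfolios form a compact, convex, symmetric set $\mathcal U\subset\mathbb R^d$ with nonempty interior. The main example is $\mathcal U=[-1,1]^d$, which represents a position limit on each factor. Let $X_t\in\mathbb R^d$ be the factor losses on day $t$, so that portfolio $u$ loses $u\cdot X_t$. For a law $P$ on $\mathbb R^d$, let $P^u$ be the law of $u\cdot X$ under $P$. Define

$$
\mathcal P=\{P:\ \mathbb E_P(u\cdot X)^2\le1\text{ for all }u\in\mathcal U\}.
$$

A *market* is a process $(X_t)_{t\le T}$, adapted to a filtration $(\mathcal F_t)$, whose conditional laws $P_t=\mathcal L(X_t\mid\mathcal F_{t-1})$ belong to $\mathcal P$. No stationarity, mixing or density condition is imposed.

A *forecaster* reports $\hat\rho_t(u)$, a Borel function of $u\in\mathcal U$, the past $X_1,\dots,X_{t-1}$, and possibly an independent random seed. We distinguish three properties.

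- It is *distribution-based* if $\hat\rho_t(u)=\mathrm{ES}(Q_t^u)$ for a single forecast law $Q_t$ on $\mathbb R^d$. The reported numbers are then the values of one coherent risk measure.
- It is *convex* if $u\mapsto\hat\rho_t(u)$ is convex for every history. Subadditivity and positive homogeneity imply this property.
- It is *stand-alone* if $\hat\rho_t(u)=f_t(u\cdot X_1,\dots,u\cdot X_{t-1})$ for functions $f_t:\mathbb R^{t-1}\to\mathbb R$. BAWS and SAWS, applied to each portfolio, are of this type.

A portfolio has *at most $S$ regimes* if $\{1,\dots,T\}$ splits into at most $S$ deterministic intervals, on each of which $P_t^u$ equals a fixed nonrandom law. This places no restriction on the other portfolios. The regret of a forecaster is

$$
R_S=\sup\ p^2\sum_{t=1}^T\mathbb E\big(\hat\rho_t(u)-\mathrm{ES}(P_t^u)\big)^2,\tag{2}
$$

where the supremum is over all markets and all $u\in\mathcal U$ with at most $S$ regimes. The factor $p^2$ makes the constants below independent of $\alpha$. Note that $R_1\le R_2\le\cdots$.

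We compare laws through the stop-loss distance

$$
D(F,G)=\sup_{a\in\mathbb R}\Big|\int h_a\,d(F-G)\Big|,\qquad h_a(y)=(y-a)_+-(-a)_+ .
$$

Each $h_a$ is 1-Lipschitz and satisfies $|h_a(y)|\le|y|$. By (1),

$$
p\,|\mathrm{ES}(F)-\mathrm{ES}(G)|\le D(F,G).\tag{3}
$$

A bound on $D$ therefore controls ES at all levels at once.

Let $\hat F^u_{t,k}$ be the empirical law of $u\cdot X_{t-k},\dots,u\cdot X_{t-1}$, with $\hat F^u_{t,0}$ the point mass at zero. The rolling window of length $k\ge1$ reports $\mathrm{ES}(\hat F^u_{t,k\wedge(t-1)})$. It is both stand-alone and distribution-based. We denote its regret by $R_S^{\rm roll}(k)$.

### 2.2 Coherent adaptive window selection

Each pair of a portfolio and a window supplies an estimate of one marginal law. These estimates need not come from any common joint law. CAWS fits a joint law to them by weighted least squares. It then rewards the pairs whose disagreement with the fit is supported by the next observation.

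Assume $d\le T$ and put $\varepsilon=\sqrt{d/T}$. By the usual volume argument, there is a set $\mathcal N\subset\mathcal U$ with $\mathcal U\subset\mathcal N+\varepsilon\,\mathcal U$ and $|\mathcal N|\le(3/\varepsilon)^d$. Let $\mathcal A=\{j\varepsilon:j\in\mathbb Z,\ |j|\le\lceil\varepsilon^{-2}\rceil\}$, and define

$$
\mathbf h(y)=(h_a(y))_{a\in\mathcal A},\qquad \mu_v(Q)=\mathbb E_Q\,\mathbf h(v\cdot X)\in[-1,1]^{\mathcal A}\quad(v\in\mathcal N,\ Q\in\mathcal P).
$$

Let $g_t(v,k)$ be the vector $\int\mathbf h\,d\hat F^v_{t,k}$ with every coordinate clipped to $[-1,1]$.

A *window path* is an integer sequence $\mathbf k=(k_1,\dots,k_T)$ with $0\le k_t\le t-1$. Choose a prior $\Pi$ on window paths, and set $W_0(v,\mathbf k)=\Pi(\mathbf k)/|\mathcal N|$. On day $t$, proceed as follows.

- *Step 1.* Compute $\omega_t(v,k)=\sum_{\mathbf k:\,k_t=k}W_{t-1}(v,\mathbf k)$.

- *Step 2.* Choose
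$$
Q_t\in\arg\min_{Q\in\mathcal P}\sum_{v,k}\omega_t(v,k)\,\|g_t(v,k)-\mu_v(Q)\|_\infty^2,
$$
and report $\hat\rho_t(u)=\mathrm{ES}(Q_t^u)$ for all $u$. Put $\delta_t(v,k)=\|g_t(v,k)-\mu_v(Q_t)\|_\infty$.

- *Step 3.* Choose dual vectors $z_t(v,k)\in\mathbb R^{\mathcal A}$ for this program. Suppressing $(v,k)$, they satisfy
$$
\|z_t\|_1=\delta_t,\qquad\langle z_t,\,g_t-\mu_v(Q_t)\rangle=\delta_t^2,\tag{4}
$$
$$
\sum_{v,k}\omega_t\,\langle z_t,\,\mu_v(P)-\mu_v(Q_t)\rangle\le0\quad\text{for all }P\in\mathcal P.\tag{5}
$$

- *Step 4.* Observe $X_t$. For each $(v,k)$, compute
$$
b_t=\tfrac1{16}\langle z_t,\,\mathbf h(v\cdot X_t)-\mu_v(Q_t)\rangle,\qquad \xi_t=1+b_t+\tfrac12b_t^2-\tfrac1{128}\delta_t^2,
$$
and set $W_t(v,\mathbf k)=W_{t-1}(v,\mathbf k)\,\xi_t(v,k_t)$.

Lemma S.2 shows that Steps 2 and 3 can be carried out measurably. Since $\delta_t\le2$ and $1+b+b^2/2\ge1/2$, the factors $\xi_t$ are positive.

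Our default is the *restart prior*. Draw $S$ uniformly from $\{1,\dots,T\}$, and then draw $S-1$ restart dates uniformly without replacement from $\{2,\dots,T\}$. Day 1 is always a restart date. The window $k_t$ is $t$ minus the latest restart date not exceeding $t$.

## 3 Theoretical guarantee for CAWS

The following oracle inequality holds for every portfolio under the same forecast law $Q_t$.

**Theorem 1.** *Let $d\le T$. For every market, every $u\in\mathcal U$, and every window path $\kappa$ such that $\kappa_t$ is $\mathcal F_{t-1}$-measurable,*

$$
\sum_{t=1}^T\mathbb E\,D^2(Q_t^u,P_t^u)\le60\sum_{t=1}^T\mathbb E\,D^2(\hat F^u_{t,\kappa_t},P_t^u)+128\,\mathbb E\log\frac1{\Pi(\kappa)}+460\,d\log\frac{eT}d .
$$

The comparison path may differ from one portfolio to the next, and it may be chosen with knowledge of the true conditional laws. Restarting it at the portfolio's own breaks gives the next result.

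**Corollary 1.** *Let $d\le T$ and use the restart prior.*

*(i) Simultaneously for all $1\le S\le T$,*
$$
R_S\le C\Big(S\log\frac{eT}S+d\log\frac{eT}d\Big).\tag{6}
$$

*(ii) If the laws $P_t^u$ are nonrandom and $V=\sum_{t<T}D(P^u_t,P^u_{t+1})$, then*
$$
\sum_{t=1}^T\mathbb E\,D^2(Q_t^u,P_t^u)\le C\Big(T^{1/3}V^{2/3}\log^{2/3}(eT)+d\log\frac{eT}d\Big).
$$

**Remark 1.** CAWS knows neither $S$ nor $V$. The dimension is paid for once rather than at every break. In particular, a stationary portfolio has regret $O(d\log T)$ even if the rest of the market changes every day.

## 4 The price of coherence for ES forecasts

We begin with two standard benchmarks, stated in the present normalization.

**Proposition 1.** *Let $1\le S\le N$.*

*(i) Every forecaster satisfies $R_S\ge c_1S\log(eN/S)$, for a universal $c_1>0$.*

*(ii) For every $k\ge1$,*
$$
R_S^{\rm roll}(k)\le C\big(T/k+\log(eN)+p\min\{(S-1)k,\,T\}\big).
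$$
*In particular, $k=\lceil\sqrt{T/(pS)}\rceil$ gives $R_S^{\rm roll}(k)\le C\sqrt{SN}$.*

Running the one-dimensional version of CAWS separately on each portfolio gives $R_S\le CS\log(eT/S)$. For fixed $\alpha$, this is therefore the minimax rate when no axiom is imposed.

### 4.1 A trade-off inequality

The next theorem says that a convex forecaster which reacts quickly to breaks must be inaccurate on some stationary portfolio.

**Theorem 2.** *Let $\gamma=1$ if $\mathcal U=[-1,1]^d$, and $\gamma=1/d$ otherwise. Let $S\ge2$ and $1\le n\le\min\{d-1,T\}$ be integers, and put $s=\min\{S-1,n\}$. Every convex forecaster with $R_S<\infty$ satisfies*

$$
R_1\ \ge\ c_0\,n\,\log\frac{c_0\gamma^2N}{n\,(1+R_S/s)},\qquad c_0=\frac1{20000}.\tag{7}
$$

The intuition is as follows. Suppose a forecast has registered a fall in risk that occurred $j$ days ago. Convexity forces it to respond, at least proportionally, to a scaled-down version of that fall. A version of size $(pj)^{-1/2}$ cannot be told apart from sampling noise, so the forecast also responds to noise.

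Market data can help the forecaster recognize the stationary portfolio and avoid this response. The proof uses a market in which that portfolio is a hedge with $n$ unknown hedge ratios, which become relevant one after another.

**Remark 2.** Let $\mathcal U=[-1,1]^d$ and $2\le d\le N$. Suppose only that $R_d\le A\sqrt{dN}$ for some $A\ge1$, that is, the forecaster is comparable to a tuned rolling window at $S=d$. Taking $n=d-1$ in (7) gives
$$
R_1\ge\frac{c_0}2(d-1)\log\frac{c_0^2N}{9A^2d}.
$$
Thus, for fixed $\alpha$, the second term of (6) has the right order until $d$ reaches a constant fraction of $N$.

### 4.2 The minimax regret

Let $R_S^*$ be the infimum of $R_S$ over all convex forecasters.

**Theorem 3.** *Let $2\le S\le N$.*

*(i) For every $\mathcal U$, a distribution-based forecaster achieves*
$$
R_S\le C\min\Big\{(S+d)\log\frac{eT}S,\ \sqrt{SN}\Big\}.
$$

*(ii) For every $\mathcal U$, if $S,d\le N^{1/5}$, then $R_S^*\ge c\,(S+d)\log N$.*

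*(iii) For $\mathcal U=[-1,1]^d$ and every $d$,*
$$
R_S^*\ge c\,m\log\frac{eSN}{m^2},\qquad m=\min\{S+d,\ \sqrt{SN}\}.
$$

Under position limits, parts (i) and (iii) give, for each $\eta\in(0,1/2)$,

$$
R_S^*\asymp\begin{cases}(S+d)\log(eT/S),& S+d\le S(N/S)^{1/2-\eta},\\[2pt] \sqrt{SN},& S+d\ge\sqrt{SN}.\end{cases}
$$

The constants depend on $\alpha$ and $\eta$ in the first line and are universal in the second. Between these ranges, our bounds differ by at most a logarithmic factor.

In the second range, a fixed rolling window whose length is tuned to $S$ is minimax rate optimal. This holds even against forecasters that use the whole market history. The threshold depends on the number $N$ of tail days, which is much smaller than $T$ at regulatory levels.

### 4.3 Stand-alone forecasts

A stand-alone rule can be applied in a market of any dimension, so it is subject to Theorem 2 for every $n\le T$. This leads to a stronger conclusion.

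**Theorem 4.** *Consider a stand-alone forecaster whose functions $f_t$ are convex. There is a single deterministic window length $k$ such that*

$$
R_S^{\rm roll}(k)\le C\,R_S\qquad\text{for all }1\le S\le N.
$$

*Moreover, $R_S\ge c\sqrt{SN}$ for all $2\le S\le N$.*

The theorem covers every coherent risk estimator in the sense of Aichele et al. (2025). Examples include age-weighted historical simulation and the maximum of ES over any fixed family of windows. It also applies to the design of methods such as BAWS and SAWS. However their tests and thresholds are chosen, they cannot improve on the order of regret of a fixed window while remaining convex.

The lower bounds use only losses bounded by $p^{-1/2}$. For bounded losses, subadditivity is the only coherence axiom that stands in the way.

**Proposition 2.** *There is a stand-alone forecaster whose functions $f_t$, $t\ge2$, are monotone, cash-additive, positively homogeneous and comonotonic additive, with the following property. For every $b>0$ and $S\ge1$, its regret over losses in $[-b,b]$ with at most $S$ regimes is at most $Cb^2S\log^2(2T)$.*

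This forecaster is a Choquet ES in the sense of Liu, Mao and Wang (2024), with a capacity built by a Lepski-type comparison of windows.

### 4.4 An illustration: one structural break

Fix $\alpha$, take $S=2$ and $\mathcal U=[-1,1]^d$, and let $T\to\infty$. The optimal orders of regret are as follows.

| Class of forecasts | Optimal order | Attained by |
|---|---|---|
| Unrestricted | $\log T$ | separate adaptation for each portfolio |
| Convex, $d\le T^{1/2-\eta}$ | $d\log T$ | CAWS |
| Convex, $d\ge\sqrt{2N}$ | $\sqrt T$ | fixed rolling window |
| Convex and stand-alone | $\sqrt T$ | fixed rolling window |

One possible break is thus enough to separate logarithmic from polynomial regret.

## 5 Conclusion

Coherence limits how well an ES forecast can adapt to structural change. With only a portfolio's own losses, no convex forecast improves on fixed rolling windows by more than a constant factor in worst-case regret. With the joint history of a moderate number of risk factors, portfolio-specific adaptation and exact coherence are compatible, at an additive cost of order $d\log T$. With many factors, fixed windows are again rate optimal.

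Our results concern statistical limits, and the constants have not been optimized. CAWS uses the horizon and the second-moment bound, and its net has size exponential in $d$. An efficient implementation and the exact logarithmic factor just below $d=\sqrt{SN}$ remain open.

---

# Supplementary Material

## A Auxiliary results and proofs

### A.1 Two preliminary lemmas

**Lemma S.1.** *(i) If $F$ and $G$ have second moments at most 1, then $D(F,G)\le\|\int\mathbf h\,d(F-G)\|_\infty+\varepsilon/2$.*

*(ii) Let $Y_1,\dots,Y_k$ be independent with second moments at most 1. Let $\hat F$ be their empirical law and $\bar F$ the average of their laws. Then $\mathbb E D^2(\hat F,\bar F)\le16/k$.*

*Proof.* (i) The function $a\mapsto\int h_a\,d(F-G)$ has derivative $F(a)-G(a)$ almost everywhere, so it is 1-Lipschitz. This handles all $a$ between the extreme points of $\mathcal A$.

For $a\ge1/\varepsilon$, the bound $(y-a)_+\le y^2/(4a)$ shows that the function has modulus at most $\varepsilon/4$. For $a\le-1/\varepsilon$, write $h_a(y)=y+(a-y)_+$. The function is then within $\varepsilon/4$ of the difference of the means, and hence within $\varepsilon/2$ of its value at the leftmost grid point.

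(ii) Let $\sigma_r$ be independent random signs. Symmetrization gives
$$
k^2\,\mathbb ED^2(\hat F,\bar F)\le4\,\mathbb E\sup_a\Big|\sum_r\sigma_rh_a(Y_r)\Big|^2.
$$
We have $h_a(y)=(y-a)_+$ for $a\ge0$ and $h_a(y)=\max\{y,a\}$ for $a<0$. In both cases $h_a(y)=y\,c_a(y)$ for a nondecreasing function $c_a$ with values in $[0,1]$.

Condition on the $Y_r$ and relabel them in decreasing order. By summation by parts, the supremum is at most $\max_l|\sum_{r\le l}\sigma_rY_r|^2$. Doob's inequality bounds its conditional mean by $4\sum_rY_r^2$. ∎

**Lemma S.2.** *Steps 2 and 3 have a solution that is a Borel function of $(\omega_t,g_t)$.*

*Proof.* Since $\mathcal U$ contains a neighborhood of zero, second moments are uniformly bounded on $\mathcal P$. Thus $\mathcal P$ is tight. It is also convex and weakly closed, hence weakly compact. The maps $\mu_v$ are affine, and they are continuous by uniform integrability.

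Step 2 therefore minimizes a finite convex function over the compact convex set $\{(\mu_v(Q))_v:Q\in\mathcal P\}$. At a minimizer, some subgradient has nonnegative inner product with every feasible direction. That subgradient is a sum of subgradients of the summands (Rockafellar, 1970, Theorems 27.4 and 23.8). The subgradients of $\frac12\|\cdot\|_\infty^2$ at $x$ are the vectors $z$ with $\|z\|_1=\|x\|_\infty$ and $\langle z,x\rangle=\|x\|_\infty^2$. This gives (4) and (5).

The solutions $(Q,z)$ form a nonempty subset of a fixed compact metrizable space, and the solution correspondence has a closed graph. The Kuratowski–Ryll-Nardzewski theorem supplies a Borel selection. ∎

### A.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Write $\mathbb E_{t-1}$ for expectation given $\mathcal F_{t-1}$. We first treat portfolios in the net and then pass to all of $\mathcal U$.

By (4), $|b_t|\le\delta_t(|v\cdot X_t|+1)/16$. Hence
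$$
\mathbb E_{t-1}b_t^2\le\delta_t^2/64,\qquad \mathbb E_{t-1}\xi_t\le1+\mathbb E_{t-1}b_t.\tag{S.1}
$$
Applying (5) with $P=P_t$ gives $\sum_{v,k}\omega_t\,\mathbb E_{t-1}b_t\le0$. So $\overline W_t=\sum_{v,\mathbf k}W_t(v,\mathbf k)$ is a positive supermartingale with $\overline W_0=1$, and $\mathbb E\log\overline W_T\le0$. Since $W_T(v,\kappa)\le\overline W_T$, every $v\in\mathcal N$ satisfies
$$
\sum_t\mathbb E\log\xi_t(v,\kappa_t)\le\Lambda,\qquad\Lambda:=\log|\mathcal N|+\mathbb E\log\frac1{\Pi(\kappa)}.\tag{S.2}
$$

For all real $b$, we have $\log(1+b+b^2/2)\ge b-b^2/2$. For $b\ge0$ this follows from the same bound for $\log(1+b)$, and for $b<0$ from $e^b\le1+b+b^2/2$. Furthermore,
$$
\xi_t\ge(1+b_t+b_t^2/2)(1-\delta_t^2/64),
$$
and $\log(1-x)\ge-3x/2$ for $0\le x\le1/16$. Together with (S.1), these bounds give
$$
\mathbb E_{t-1}\log\xi_t\ge\mathbb E_{t-1}b_t-\delta_t^2/32.
$$

Let $\eta_t=\|g_t(v,k)-\mu_v(P_t)\|_\infty$. By (4),
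$$
16\,\mathbb E_{t-1}b_t=\delta_t^2+\langle z_t,\mu_v(P_t)-g_t\rangle\ge\delta_t^2-\delta_t\eta_t.
$$
Therefore $64\,\mathbb E_{t-1}\log\xi_t\ge2\delta_t^2-4\delta_t\eta_t$. Using $(\delta_t-3\eta_t)^2\ge0$, we obtain
$$
\|\mu_v(Q_t)-\mu_v(P_t)\|_\infty^2\le(\delta_t+\eta_t)^2\le64\,\mathbb E_{t-1}\log\xi_t+10\eta_t^2.
$$
Because $\kappa_t$ is $\mathcal F_{t-1}$-measurable, we may take $k=\kappa_t$. Summing and using (S.2) yields
$$
\sum_t\mathbb E\|\mu_v(Q_t)-\mu_v(P_t)\|_\infty^2\le10\sum_t\mathbb E\eta_t^2+64\Lambda.\tag{S.3}
$$

Now fix $u\in\mathcal U$ and choose $v\in\mathcal N$ with $u-v\in\varepsilon\,\mathcal U$. For every $P\in\mathcal P$, we have $D(P^u,P^v)\le\mathbb E_P|(u-v)\cdot X|\le\varepsilon$. Lemma S.1(i) gives
$$
D(Q_t^u,P_t^u)\le\|\mu_v(Q_t)-\mu_v(P_t)\|_\infty+5\varepsilon/2.\tag{S.4}
$$

Put $y_r=|(u-v)\cdot X_r|$, $H_1=0$, and $H_t=\max_{1\le k<t}k^{-1}\sum_{r=t-k}^{t-1}y_r$ for $t\ge2$. The one-sided maximal inequality of Hardy and Littlewood (1930) states that $\sum_tH_t^2\le4\sum_ry_r^2$ for every nonnegative sequence. Hence $\sum_t\mathbb EH_t^2\le4T\varepsilon^2$.

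Clipping cannot increase the distance to $\mu_v(P_t)$. It follows that
$$
\eta_t\le D(\hat F^v_{t,\kappa_t},P_t^v)\le D(\hat F^u_{t,\kappa_t},P_t^u)+\varepsilon+H_t,
$$
and so
$$
\sum_t\mathbb E\eta_t^2\le3\sum_t\mathbb ED^2(\hat F^u_{t,\kappa_t},P_t^u)+15T\varepsilon^2.
$$
Combining this with (S.3) and (S.4) gives
$$
\sum_t\mathbb ED^2(Q_t^u,P_t^u)\le60\sum_t\mathbb ED^2(\hat F^u_{t,\kappa_t},P_t^u)+313\,T\varepsilon^2+128\Lambda.
$$
Finally, $T\varepsilon^2=d$ and $313d+128d\log(3/\varepsilon)\le460\,d\log(eT/d)$. ∎

*Proof of Corollary 1.* The function $x\log(eT/x)$ is increasing on $[1,T]$. A path that restarts on $S'\le S$ dates therefore satisfies
$$
\log\frac1{\Pi(\kappa)}=\log T+\log\binom{T-1}{S'-1}\le2S\log\frac{eT}S.
$$

For (i), restart at the beginning of each regime, and let $n_i$ be the regime lengths. The conditional laws $P_t^u$ are nonrandom, so the losses $u\cdot X_t$ are independent. On the first day of a regime, $D(\hat F^u_{t,0},P_t^u)\le1$. Lemma S.1(ii) and Jensen's inequality give
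$$
\sum_t\mathbb ED^2(\hat F^u_{t,\kappa_t},P_t^u)\le\sum_i(17+16\log n_i)\le17S\log\frac{eT}S.
$$
Now apply Theorem 1 and (3).

For (ii), let $1\le S\le T$. Group the dates into at most $S$ intervals according to their cumulative variation, so that the variation within each interval is at most $V/S$. Restart at the beginning of each interval. The average law over a window is then within $V/S$ of $P_t^u$. The same argument gives the bound
$$
C\big(S\log(eT)+TV^2/S^2+d\log(eT/d)\big).
$$
Take $S=1\vee\lceil(TV^2/\log(eT))^{1/3}\rceil$. If this exceeds $T$, the claim follows from $D\le2$. ∎

### A.3 Proof of Theorem 2

Index the coordinate vectors as $\mathbf e_0,\dots,\mathbf e_{d-1}$. By Auerbach's lemma, a linear change of portfolio coordinates, with the dual change of loss coordinates, ensures that
$$
\{u:\|u\|_1\le1\}\subset\mathcal U\subset[-1,1]^d.\tag{S.5}
$$
No change is needed for the cube. In both cases $[-\gamma,\gamma]^d\subset\mathcal U$.

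Let $L=\lfloor T/n\rfloor$ and $i(t)=\min\{\lceil t/L\rceil,n\}$. For $1\le j\le L$, we call $t=(i-1)L+j$ the $j$th day of segment $i$. Let $\psi(z)=2\cos^2(\pi z)\mathbf 1\{|z|\le1/2\}$. Take the following independent random variables:

- $Z_1,\dots,Z_T$ with density $\psi$;
- $B_1,\dots,B_T$, Bernoulli with mean $p$;
- $w_1,\dots,w_n$, each distributed as $\gamma Z_1/2$.

Put $\Delta=\gamma/4$, so that $|w_i|\le\Delta$. The forecaster's data will be functions of
$$
O_t=\big(B_t,\ B_t(Z_t-2w_{i(t)})\big).
$$

The next lemma shows that a convex function of the portfolio cannot be both steep and nearly zero at the unknown point $w$.

**Lemma S.3.** *Let $t$ be the $j$th day of segment $i$. Let $\phi(v)$ be a Borel function of $v\in[-\gamma/2,\gamma/2]^n$, of $O_1,\dots,O_{t-1}$, and of an independent seed. Suppose that $\phi$ is convex in $v$, and that $\phi(w)$ and $\phi(w\pm\Delta\mathbf e_i)_+$ are square integrable. Then*
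$$
\frac{\mathbb E[\phi(w)-\phi(w-\Delta\mathbf e_i)]}\Delta\le4\pi\sqrt{(\gamma^{-2}+pj)\,\mathbb E\phi(w)^2}.
$$

*Proof.* Let $0<\tau\le\Delta$. Convexity gives
$$
\phi(w)-\phi(w-\tau\mathbf e_i)\ge\frac\tau\Delta\big(\phi(w)-\phi(w-\Delta\mathbf e_i)\big)\tag{S.6}
$$
and
$$
|\phi(w-\tau\mathbf e_i)|\le2|\phi(w)|+\phi(w-\Delta\mathbf e_i)_++\phi(w+\Delta\mathbf e_i)_+.
$$
A convex function is continuous at the midpoint of a segment. By dominated convergence, $\|\phi(w-\tau\mathbf e_i)\|_{L^2}\to\|\phi(w)\|_{L^2}$ as $\tau\downarrow0$.

Let $\mathbb M_\tau$ be the joint law of the seed, the observations $O_1,\dots,O_{t-1}$, and $v=w-\tau\mathbf e_i$. Add $2B_rv_{i(r)}$ to the second component of each $O_r$. This change of variables is invertible and does not depend on $\tau$.

In the new variables, $\mathbb M_\tau$ is a product law. It differs from $\mathbb M_0$ in two ways. The coordinate $v_i$ is shifted by $-\tau$. On each of the $j-1$ earlier days of segment $i$, the pair $(B_r,B_rZ_r)$ becomes $(B_r,B_r(Z_r-2\tau))$.

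The squared Hellinger distance $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ is subadditive over products. Shifting $\psi$ by $x$ contributes at most $x^2\int((\sqrt\psi)')^2=\pi^2x^2$. Hence
$$
d_H^2(\mathbb M_0,\mathbb M_\tau)\le4\pi^2\tau^2(\gamma^{-2}+pj).
$$
The quantities $\mathbb E\phi(w)$ and $\mathbb E\phi(w-\tau\mathbf e_i)$ are integrals of the same function under $\mathbb M_0$ and $\mathbb M_\tau$. By Cauchy–Schwarz, their difference is at most
$$
d_H(\mathbb M_0,\mathbb M_\tau)\big(\|\phi(w)\|_{L^2}+\|\phi(w-\tau\mathbf e_i)\|_{L^2}\big).
$$
Combine this with (S.6), divide by $\tau$, and let $\tau\downarrow0$. ∎

*Proof of Theorem 2.*

*Step 1: the market.* For each value of $w$, define
$$
X_t=\frac{B_t}{4\sqrt p}\Big((1+Z_t-2w_{i(t)})\,\mathbf e_0+\mathbf e_{i(t)}\Big).\tag{S.7}
$$
Since $\|X_t\|_1\le B_t/\sqrt p$, (S.5) shows that its laws belong to $\mathcal P$.

For $v\in[-\gamma/2,\gamma/2]^n$, the portfolio $u(v)=\frac12\mathbf e_0+\sum_iv_i\mathbf e_i$ is the midpoint of two points of $\mathcal U$, so it is admissible. With $i=i(t)$,
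$$
u(v)\cdot X_t=\frac{B_t}{4\sqrt p}\Big(\frac{1+Z_t}2+v_i-w_i\Big).
$$
If $|v_i-w_i|\le1/4$, this loss is nonnegative and vanishes with probability at least $\alpha$. Its ES is then its mean divided by $p$, which equals $(\frac12+v_i-w_i)/(4\sqrt p)$.

Define the convex function $\phi_t(v)=4\sqrt p\,\hat\rho_t(u(v))-\frac12$. For such $v$,
$$
p^2\big(\hat\rho_t(u(v))-\mathrm{ES}(P_t^{u(v)})\big)^2=\frac p{16}\big(\phi_t(v)-(v_i-w_i)\big)^2.\tag{S.8}
$$

*Step 2: the stationary portfolio.* For each $w$, the portfolio $u(w)$ has one regime. Set $r_t=\mathbb E\phi_t(w)^2$, where the expectation also averages over $w$. By (S.8),
$$
\sum_tr_t\le16R_1/p.\tag{S.9}
$$

*Step 3: portfolios with breaks.* Divide the segments into $\lceil n/s\rceil\le2n/s$ blocks, each consisting of at most $s$ consecutive segments. Fix a block $J$. Let $\sigma\in\mathbb R^n$ have independent random signs on $J$ and zeros elsewhere. For $t$ in a segment $i\in J$, put
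$$
q_t=\mathbb E\big(\phi_t(w+\Delta\sigma)-\Delta\sigma_i\big)^2.
$$

Modify the market by freezing $i(t)$ after the end of $J$. This leaves all forecasts up to the end of $J$ unchanged. In the modified market, $u(w+\Delta\sigma)$ has at most $s+1\le S$ regimes for every $w$ and $\sigma$. By (S.8), the sum of $q_t$ over the days of $J$ is at most $16R_S/p$. Summing over blocks gives
$$
\sum_{t\le nL}q_t\le\frac{32\,nR_S}{ps}.\tag{S.10}
$$

*Step 4: a daily inequality.* Let $t$ be the $j$th day of segment $i\in J$. Given $\sigma_i=\pm1$, the mean of $\sigma$ is $\pm\mathbf e_i$. By Jensen's inequality, $\phi_t(w\pm\Delta\mathbf e_i)$ is at most the average of $\phi_t(w+\Delta\sigma)$ over those $\sigma$ with $\sigma_i=\pm1$. Its positive part is therefore square integrable, and
$$
\mathbb E\phi_t(w-\Delta\mathbf e_i)\le-\Delta+\sqrt{2q_t}.
$$
Also $\mathbb E\phi_t(w)\ge-\sqrt{r_t}$. Lemma S.3 now gives
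$$
1-\frac{\sqrt{r_t}+\sqrt{2q_t}}\Delta\le4\pi\sqrt{(\gamma^{-2}+pj)\,r_t}.
$$
Substitute $\Delta=\gamma/4$, rearrange and square. Since $2(4\pi+4)^2<550$, we obtain
$$
1\le550\,(\gamma^{-2}+pj)\,r_t+64\,q_t/\gamma^2.\tag{S.11}
$$

*Step 5: summation.* Let $j_0=2048(1+R_S/s)/(p\gamma^2)$. For $j>j_0$ we have $\gamma^{-2}\le pj$, so (S.11) implies
$$
\frac1j\le1100\,p\,r_t+\frac{64\,q_t}{\gamma^2j_0}.
$$
Sum over all segments and all $j_0<j\le L$. By (S.9) and (S.10),
$$
n\sum_{j_0<j\le L}\frac1j\le17600\,R_1+n.
$$
The harmonic sum is at least $\log\frac{L+1}{j_0+1}\ge\log\frac T{2nj_0}$, even when it is empty. Thus
$$
R_1\ge\frac n{17600}\log\frac{\gamma^2N}{4096\,e\,n(1+R_S/s)}.
$$
Together with $R_1\ge0$, this implies (7). ∎

### A.4 Proof of Proposition 1

(i) Use the random variables of Section A.3 with $n=S$ and $\gamma=1$, and keep only the $\mathbf e_0$ component in (S.7). By (S.5), this defines a market for every $\mathcal U$. The portfolio $\mathbf e_0/2$ has at most $S$ regimes.

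On the $j$th day of segment $i$, define
$$
\phi(v)=4\sqrt p\,\hat\rho_t(\mathbf e_0/2)-\tfrac12+v_i.
$$
This function is affine in $v$ for any forecaster. As in (S.8), the day contributes $p\,\mathbb E\phi(w)^2/16$ to the regret averaged over $w$.

Lemma S.3 does not involve $\mathcal U$, and it gives $\mathbb E\phi(w)^2\ge1/(16\pi^2(1+pj))$. This bound is trivial if the second moment is infinite. Hence
$$
R_S\ge\frac S{256\pi^2}\sum_{j=1}^L\frac p{1+pj}\ge\frac S{512\pi^2}\log(1+pL).
$$
Since $pL\ge N/(2S)$ and $N\ge S$, the claim follows.

(ii) Cauchy–Schwarz gives $\mathrm{ES}(F)^2\le p^{-1}\int y^2\,dF(y)$. Thus every day contributes at most $4p$ to the regret.

There are at most $\min\{(S-1)k,T\}$ days on which the window reaches into an earlier regime. On any other day $t\ge2$, Lemma S.1(ii) and (3) bound the contribution by
$$
\frac{16}k+\min\Big\{4p,\ \frac{16}{t-1}\Big\}.
$$
The second term sums to at most $C\log(eN)$. This proves the general bound, and the stated choice of $k$ gives the last assertion. ∎

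### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* For (i), use either CAWS or the rolling window of Proposition 1(ii), whichever has the smaller bound. If $d\le T$, the right side of (6) is at most $C(S+d)\log(eT/S)$. If $d>T$, the rolling window suffices.

For the lower bounds, fix a convex forecaster with $R:=R_S<\infty$, and recall that $R\ge R_1$.

(ii) Let $K$ be a large universal constant. If $d\le KS$, Proposition 1(i) proves the claim. If $d>KS$, we may assume $R\le d\log N$.

Apply Theorem 2 with $n=d-1$ and $\gamma\ge1/d$. The argument of the logarithm is at least
$$
\frac{c_0N}{2d^4\log N}\ge\frac{c_0N^{1/5}}{2\log N}\ge N^{1/10}.
$$
The last step holds for large $K$, because $N\ge d^5\ge K^5$. Hence $R\ge c_0(d-1)(\log N)/10$.

(iii) Put $M=SN/m^2\in[1,N/S]$ and $K=3e/c_0$. If $m\le KS$, Proposition 1(i) gives $R\ge(c_1/K)\,m\log(eM)$. If $m>KS$, we may assume $R\le m\log(eM)/K$.

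Take $n=\lceil m/2\rceil$. Since $d\ge m-S\ge3m/4$ and $8\le m\le T$, we have $S\le n\le\min\{d-1,T\}$. Thus $s=S-1\ge S/2$, and
$$
n(1+R/s)\le\frac{m(S+2R)}S\le\frac{3m^2\log(eM)}{KS}.
$$
The argument of the logarithm in (7) is therefore at least $eM/\log(eM)\ge\sqrt{eM}$. It follows that $R\ge(c_0/4)\,m\log(eM)$. ∎

*Proof of Theorem 4.* For a stand-alone forecaster, $R_S$ is the worst-case regret over independent real losses with second moments at most 1 and at most $S$ regimes. Indeed, every portfolio in (2) has such losses. Conversely, every such sequence $(Y_t)$ arises from $X_t=Y_t\mathbf e_0$ and $u=\mathbf e_0$ in the coordinates (S.5).

Hence $R_S$ does not depend on $d$ or $\mathcal U$. We may take $\mathcal U=[-1,1]^d$ with $d=T+1$. The forecaster is convex there, so Theorem 3(iii) gives $R_S\ge c\sqrt{SN}$.

The first assertion is trivial if $R_1=\infty$, so assume $R_1<\infty$. We claim that
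$$
R_S\ge c\min\{N,\ SN/R_1\}\qquad(2\le S\le N).\tag{S.12}
$$
Assume $R_S<\infty$, and put $x=SN/R_S$ and $K=e(2+1/c_1)/c_0$. If $x<KS$, then $R_S>N/K$.

Otherwise take $n=\lfloor x/K\rfloor\ge S$. Proposition 1(i) gives $R_S\ge c_1S$. Consequently $n\le N$ and $1+R_S/(S-1)\le(2+1/c_1)R_S/S$. The argument of the logarithm in (7) is then at least $e$. Thus $R_1\ge c_0n\ge c_0x/(2K)$, which proves (S.12).

Choose $k=\lceil T/R_1\rceil$, which does not depend on $S$. Then $T/k\le R_1$, and Proposition 1(i) gives $\log(eN)\le R_1/c_1$. The last term in Proposition 1(ii) vanishes for $S=1$. For $S\ge2$, (S.12) gives
$$
p\min\{(S-1)k,\,T\}\le S+\min\{SN/R_1,\ N\}\le CR_S.
$$
Hence $R_S^{\rm roll}(k)\le CR_S$ for all $1\le S\le N$. ∎

### A.6 Proof of Proposition 2

Set $f_1=0$ and fix $t\ge2$. For $A\subset\{1,\dots,t-1\}$, let
$$
\lambda_k(A)=\frac{|A\cap\{t-k,\dots,t-1\}|}k,\qquad\varepsilon_k=\sqrt{\frac{\log(2T)}k}.
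$$
Define $\nu_{t-1}=\lambda_{t-1}$ and, for $k=t-2,\dots,1$,
$$
\nu_k(A)=\operatorname{median}\{\lambda_k(A)-\varepsilon_k,\ \nu_{k+1}(A),\ \lambda_k(A)+\varepsilon_k\}.
$$
By induction, $\nu_1$ is increasing in $A$, equals 0 on the empty set, and equals 1 on the full set.

For $y\in\mathbb R^{t-1}$, let $A_x=\{r:y_r>x\}$. For any $b\ge\|y\|_\infty$, put
$$
f_t(y)=-b+\int_{-b}^b\min\{\nu_1(A_x)/p,\ 1\}\,dx.
$$
This is the Choquet integral of $y$ with respect to the capacity $\min\{\nu_1/p,1\}$. It does not depend on $b$, and it has the four stated properties. For a law $F$ on $[-b,b]$, the same formula with $1-F(x)$ in place of $\nu_1(A_x)$ gives $\mathrm{ES}(F)$.

Suppose that day $t$ and the preceding $k\ge1$ days belong to one regime with law $F$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) gives, for each $l\le k$,
$$
\mathbb P\Big(\sup_x|\lambda_l(A_x)-(1-F(x))|>\varepsilon_l\Big)\le2e^{-2l\varepsilon_l^2}=\frac1{2T^2}.
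$$
With probability at least $1-1/(2T)$, none of these events occurs. In that case $|\nu_k(A_x)-(1-F(x))|\le2\varepsilon_k$ for all $x$.

Each later median projects onto an interval containing $1-F(x)$, so it cannot increase the error. Hence
$$
p^2\big(f_t-\mathrm{ES}(F)\big)^2\le16b^2\varepsilon_k^2=\frac{16b^2\log(2T)}k.
$$
On the exceptional event, and on the first day of each regime, the contribution is at most $4b^2$. Take $k$ to be the age of the current regime and sum over $t$. The total is at most $Cb^2S\log^2(2T)$. ∎
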